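# Identifying niches, detection and biotic interactions from a single survey per site

Claude

*Autonomous unpublished manuscript*

**Open Research statement:** This article uses no data and no code. All proofs are in Appendix S1.

## Abstract

A species can be missing from a survey because of the environment, because of other species, or because it was overlooked. The ELGRIN model of Ohlmann et al. describes all three causes through a known interaction network. Its parameters were shown to be identifiable up to two constants, assuming no covariates, perfect detection and a known community distribution at every site.

Here, we remove these three assumptions together. Each site is surveyed once, no detection probability is known, and site intercepts and interaction strengths follow an unknown, unrestricted distribution. Under two non-degeneracy conditions, detection probabilities are identified exactly, and niches up to the original two constants at each covariate value. This holds for all species on almost all networks. On every connected network of maximum degree $\Delta$ it holds for all but $10\Delta^6$ species, and exceptions do occur.

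For fixed site effects, we characterise exactly the networks on which unknown detection is identifiable. We also show that $D$ covariates enlarge the equivalence class to dimension $4D+2$, and that known range limits can separate co-presence from co-absence strength.

A known network can therefore replace repeated visits as a source of identification.

## Introduction

Community ecologists would like to know how much of a species distribution is due to the environment and how much to other species. Co-occurrence alone gives little evidence on this question (Blanchet et al., 2020). Ohlmann et al. (2021) therefore proposed ELGRIN, a Markov random field on a known metanetwork, with an intercept and two interaction strengths at each site. Their Proposition 1 and Corollary 1 identify its parameters up to two constants when the metanetwork is not regular. The result concerns the model without covariates, compatibility constraints or sampling effects. It also takes the distribution at each site as given. A survey supplies only one draw per site, and each new site adds three parameters, which is the difficulty described by Neyman and Scott (1948).

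Imperfect detection adds a second difficulty. In ELGRIN, detection probabilities are an input. Occupancy models estimate them from repeated visits (MacKenzie et al., 2002; Rota et al., 2016). Single-visit methods use separate covariates for detection and occupancy (Lele et al., 2012), and are sensitive to the assumed link functions (Knape and Korner-Nievergelt, 2015).

The closest mathematical results come from two other fields. Without interactions, ELGRIN with missed detections is, after exchanging 0 and 1, the Rasch model with guessing. That model is not identifiable (Maris and Bechger, 2009), and San Martín et al. (2013) identify it by fixing one guessing parameter. For Ising models, Goel et al. (2019) handle known flip probabilities, Bresler et al. (2008) show that unknown noise can hide the graph, and Katiyar et al. (2020) determine what remains identifiable on trees. All samples in these three works share one Ising distribution. Sood and Shah (2026) allow two latent types with a common interaction matrix. We know of no earlier result combining unknown error rates with an unrestricted distribution of interaction strengths.

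In this article, we prove such a result for ELGRIN. We first describe the model, with either fixed or random site effects. We then state the main theorem, which concerns random effects, and complete the analysis of fixed effects. Finally, we determine what covariates and range limits change.

## Material and methods

### Survey data and potential interactions

The metanetwork is a known simple undirected graph. A site has covariates $W\in\mathbb R^D$ and a known set $U=U(W)$ of compatible species, all other species being absent. We write $G=(U,E)$ for the graph induced on $U$, and $d_i$ (or $d_i^U$) for the degree of $i$ in $G$. Species $i$ has niche parameters $\xi_i\in\mathbb R^{2D+1}$ and environmental response

$$\theta_i=\xi_i^\top\varphi(W),\qquad \varphi(W)=(1,W,W^2),$$

where squares are taken coordinatewise.

### The statistical model

**Model description.** The site effect is $\eta=(a,\beta^+,\beta^-)$, made of an intercept, a co-presence strength and a co-absence strength. The true community $X\in\{0,1\}^U$ has distribution

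$$\mathbb P(X=x\mid\eta)\propto\exp\Big(\sum_{i\in U}(a+\theta_i)x_i+\beta^+\sum_{ij\in E}x_ix_j+\beta^-\sum_{ij\in E}(1-x_i)(1-x_j)\Big).\tag{1}$$

Given $X$ and $\eta$, each present species $i$ is recorded independently with probability $p_i\in(0,1]$. Absent species are never recorded. The recorded community is $Y$. We put $J=\beta^++\beta^-$.

For any real $\delta,\gamma$, the shift

$$(\theta_i,\ a,\ \beta^+,\ \beta^-)\longmapsto(\theta_i+\delta+\gamma d_i,\ a-\delta,\ \beta^+-\gamma,\ \beta^-+\gamma)\tag{2}$$

leaves (1) unchanged. This is the equivalence found by Ohlmann et al.

**Model interpretation.** With *fixed effects*, site $l$ has its own $\eta_l$ and its own detection probabilities, and the law of $Y$ at each site is given.

With *random effects*, sites are independent draws from a landscape, in the manner of Kiefer and Wolfowitz (1956). Given $W$, the site effect has an unknown law $\mu$ on $\mathbb R^3$. Both $\mu$ and $p$ may depend on $W$ in any way. Only the law of $(W,Y)$ is given, and one survey per site estimates it consistently. We work at a fixed value of $W$, with parameter $(p,\theta,\mu)$, and assume the following of the true $\mu$:

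- **(H1)** For each degree $d$ occurring in $G$, the variable $a+d\beta^+$ is not almost surely constant.
- **(H2)** $\mu(J\ne0)>0$.

So sites differ, and interactions act at some of them, with either sign. Every law with a density qualifies. No moment condition is needed, and competing parameter values need not satisfy (H1) or (H2).

## Results

### One survey per site

**Theorem.** *In each case below there is a set $S\subset U$, depending only on $G$, with the following property. If $(p,\theta,\mu)$ satisfies (H1) and (H2), and $(\tilde p,\tilde\theta,\tilde\mu)$ gives $Y$ the same law, then for some $\delta,\gamma\in\mathbb R$,*

$$\tilde p_i=p_i\quad\text{and}\quad\tilde\theta_i=\theta_i+\delta+\gamma d_i\qquad\text{for all }i\in S.$$

*(a) If $G$ is connected with maximum degree $\Delta\ge2$, then $S$ omits at most $10\Delta^6$ species.*

*(b) If, in addition, every degree occurring in $G$ occurs at least $9\Delta^4$ times, then $S=U$.*

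*(c) If $G$ has $N$ species and independent edges of fixed probability $\pi\in(0,1)$, then $S=U$ with probability tending to one as $N\to\infty$.*

*Suppose also that $\mu$ is supported on at most $M$ points. Then $\tilde\mu$ is the image of $\mu$ under the shift (2). This holds in case (b) when $G$ is not regular and every degree occurs at least $8M\Delta^3$ times. In case (c) it holds with probability tending to one for each fixed $M$.*

The proof gives $p_i$ as an explicit rational function of observable probabilities (Proposition 3). The constants $\delta,\gamma$ cannot be removed, because of (2). Neither the exceptional set in (a) nor (H2) can be dropped (Proposition 7 and Remark 2). Under the conditions of the last statement, a landscape of $M$ unlabelled habitat types has exactly the equivalence class that Ohlmann et al. obtained for labelled sites with perfect detection.

### Fixed site effects

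Let detection probabilities be unknown and free to vary over species and sites. At a site with connected $G$ and all $p_i<1$, the parameters are identified up to (2) **if and only if** $J\ne0$ and $G$ is not a star. A single vertex and a single edge count as stars. Proposition 2 gives the criterion for every graph.

### Environmental gradients

Suppose that all species are compatible everywhere, the metanetwork is not regular and the covariate design has full rank. Then the constants in (2) become arbitrary linear functions of $\varphi(W)$. In particular, any such trend can be added to the map of $\beta^+$ without changing the law of the data.

Compatibility constraints can remove this ambiguity, because a range limit changes the degrees of the remaining species. One range limit can be enough to force $\gamma=0$ (Proposition 8 and Remark 3).

## Discussion

The main theorem rests on comparing species of equal degree. They respond to the site effect in the same way but have different partners, so they act as partial replicates within one visit. A suitable double difference isolates a positively weighted average of $(e^J-1)^2$. Because this is a square, positive interactions at some sites cannot cancel negative ones at others.

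The constants in (a) and (b) are too large to be informative for webs of a few hundred species. For a given web one should check Definition 1 directly, and we have not done so on empirical data. That definition gives a sufficient condition, so the classification is exact only for fixed effects. The explicit formula also uses events that are rare when degrees are large. Efficient estimation remains open.

With unknown detection, we assume an unweighted metanetwork and no false presences. With random effects, detection may depend on recorded covariates but not on $\eta$. Finally, all conclusions hold within the model. They do not show that a fitted dependence is caused by an ecological interaction.

---

# Appendix S1

## S.1 Observable ratios

For $R\subset U$ and a vector $v$, write $v(R)=\sum_{i\in R}v_i$ and $v^R=\prod_{i\in R}v_i$. Let $e(R)$ be the number of edges inside $R$, and $e(u,R)$ the number of neighbours of $u$ in $R$. Let $\mathcal N[R]$ consist of $R$ and its neighbours. Put

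$$t(R)=(|R|,\,d(R),\,e(R)),\qquad \rho_i=\frac1{p_i}-1,\qquad \kappa_i=\frac{e^{-\theta_i}}{p_i},$$

$$\tau_i=e^{-a-\beta^+d_i},\qquad w=e^J,\qquad \chi_R(\eta)=\tau^Rw^{e(R)}.$$

The function $\chi_R$ depends on $R$ only through $t(R)$.

Fix $B\subset U$. For $T\subset B$ define

$$q(T)=\frac{\mathbb P(Y=0\text{ on }T,\ Y=1\text{ on }\mathcal N[B]\setminus T)}{\mathbb P(Y=1\text{ on }\mathcal N[B])}.$$

We abbreviate $q(\{i,j\})$ to $q(ij)$, and $A\cup\{u\}$ to $A+u$. When $B=U$, the function $q$ and the law of $Y$ determine each other.

**Proposition 1 (Expanding the observable ratios).** *Let $\nu$ be the law of $\eta$ given that $X=1$ on $\mathcal N[B]$. Then $\nu$ and $\mu$ have the same null sets. For $R\subset B$, the number $g(R)=\mathbb E_\nu\chi_R$ is finite and positive, and*

$$q(T)=\sum_{R\subset T}\rho^{T\setminus R}\kappa^Rg(R).\tag{S.1}$$

*Proof.* The conditioning event has positive probability for every $\eta$, which gives the first claim.

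Take a configuration equal to 1 on $\mathcal N[B]$ and switch the species of $R\subset B$ to 0. This destroys $d(R)-e(R)$ co-presences and creates $e(R)$ co-absences. Its weight in (1) is therefore multiplied by $e^{-\theta(R)}\chi_R$. Summing over the states outside $\mathcal N[B]$ and integrating over $\eta$ gives

$$\frac{\mathbb P(X=0\text{ on }R,\ X=1\text{ on }\mathcal N[B]\setminus R)}{\mathbb P(X=1\text{ on }\mathcal N[B])}=e^{-\theta(R)}g(R).$$

In particular $g(R)$ is finite.

Within $\mathcal N[B]$, the unrecorded set is $T$ exactly when the absent set is some $R\subset T$, the species of $T\setminus R$ are missed, and all others are recorded. Given $R$, this has probability $(1-p)^{T\setminus R}p^{\mathcal N[B]\setminus T}$. Dividing by $p^{\mathcal N[B]}$ leaves $\rho^{T\setminus R}/p^R$, which proves (S.1). ∎

## S.2 Identifying the parameters with fixed site effects

Here the true and competing laws $\mu$ are point masses. Put $h_i=\theta_i+a+\beta^+d_i$, so that $\kappa_i\tau_i=e^{-h_i}/p_i$. By (S.1), the law of $Y$ depends only on $(p,h,J)$. Two values of $(\theta,\eta)$ have the same $(h,J)$ exactly when they differ by a shift (2).

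**Proposition 2 (Exact criterion).**

*(i) If $p$ is known and $G$ has an edge, the law of $Y$ determines $(h,J)$.*

*(ii) Let $p$ be unknown. The law of $Y$ determines $(p,h,J)$ if $J\neq0$, every component of $G$ has at least three species, and some component is not a star. When all $p_i<1$, these conditions are also necessary.*

*Proof.* Take $B=U$. Then $q(i)=\rho_i+\kappa_i\tau_i$. Put $s_i=\kappa_i\tau_i/q(i)$ and $f=w-1$. The map from $(p,h,J)$ to $((q(i))_i,s,f)$ is a bijection onto $(0,\infty)^U\times(0,1]^U\times(-1,\infty)$. By (S.1),

$$\bar q(T):=\frac{q(T)}{\prod_{i\in T}q(i)}=\mathbb E\,(1+f)^{e(R)},$$

where $R$ contains each $i\in T$ independently with probability $s_i$. We must decide when $\bar q$ determines $(s,f)$.

On an edge,

$$b_{ij}:=\bar q(ij)-1=s_is_jf.\tag{S.2}$$

If $p$ is known, so is $s_i=1-\rho_i/q(i)$, and (i) follows.

For (ii), equation (S.2) shows that any competing parameter also has $f\neq0$. On an induced path $j-m-k$,

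$$\bar q(jmk)-1-b_{jm}-b_{mk}=s_js_ms_kf^2=b_{jm}b_{mk}/s_m,$$

which determines $s_m$. Katiyar et al. (2020) use an analogous identity for the middle of a chain under symmetric noise. On a triangle,

$$\frac{\big(\bar q(ijk)-1-b_{ij}-b_{ik}-b_{jk}\big)^2}{b_{ij}b_{ik}b_{jk}}=\frac{(3f^2+f^3)^2}{f^3}=f(3+f)^2.$$

The right side has derivative $3(1+f)(3+f)>0$, so a triangle determines $f$.

A component that is not a star has an edge whose two ends have degree at least two. If there is no triangle, both ends are centres of induced paths, and (S.2) determines $f$. So $f$ is known in all cases, and $s_is_j$ is known on every edge. Each component contains an induced three-vertex path or a triangle. Either determines one $s_i$, the triangle through $s_i^2=(s_is_j)(s_is_k)/(s_js_k)$. The edge products then determine $s$ on the whole component.

For necessity, all $s_i$ lie in $(0,1)$, so small perturbations are admissible. The function $\bar q$ factorises over components.

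- If $f=0$ or $i$ is isolated, $\bar q$ does not depend on $s_i$.
- If $\{i,j\}$ is a component, $\bar q$ depends on $s_i,s_j$ only through their product.
- A star with centre $m$ contributes $1$ if $m\notin T$, and otherwise $1-s_m+s_m\prod_j(1+s_jf)$, the product running over its leaves in $T$. If all components are stars, we may multiply $f$ by a constant near 1 and divide every leaf's $s_j$ by it. ∎

## S.3 Identifying the parameters with random site effects

**Definition 1 (Calibrated species and balanced sets).** Two distinct species form a *matched pair* if they have the same degree and a third species of that degree, their *witness*, is adjacent to neither.

Species $i$ is *calibrated* if there are a species $m$ and matched pairs $\{j,j'\}$ and $\{k,k'\}$ such that:

- the six species $i,m,j,j',k,k'$ are distinct;
- $mj$, $mk$ and $ik'$ are edges;
- there is no other edge among the six, except possibly $im$, $jj'$ and $kk'$.

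A set $S\subset U$ is *balanced* if every $v\in\mathbb R^S$ for which $v(R)$ depends only on $t(R)$, over all $R\subset S$, has the form $v_i=\delta+\gamma d_i$.

Let $i$ be calibrated, and let $B$ consist of the six species and the two witnesses. For $u$ in a matched pair with witness $n$, put

$$c_u=q(un)-q(u)q(n).$$

For $A\subset\{i,m\}$, $u\in\{j,j'\}$ and $v\in\{k,k'\}$, put

$$\Gamma_{uv}(A)=\frac{q(A+u+v)-q(u)q(A+v)-q(v)q(A+u)+q(u)q(v)q(A)}{c_uc_v}.$$

Finally, set $\Lambda=\Gamma_{jk}-\Gamma_{j'k}-\Gamma_{jk'}+\Gamma_{j'k'}$. All these quantities depend only on the law of $Y$.

**Proposition 3 (A formula for detection).** *Under (H1), the four numbers $c_u$ are positive, and $\Lambda(m)>0$ if and only if (H2) holds. Under both assumptions,*

$$p_i=\frac{\Lambda(m)}{\Lambda(m)+\Lambda(im)},\tag{S.3}$$

*and every parameter giving $Y$ the same law has the same $p_i$.*

*Proof.* A species $u$ and its witness $n$ are not adjacent, and $\tau_u=\tau_n$. So (S.1) gives $q(un)=\mathbb E_\nu[(\rho_u+\kappa_u\tau_u)(\rho_n+\kappa_n\tau_u)]$, and

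$$c_u=\kappa_u\kappa_n\operatorname{Var}_\nu(\tau_u).$$

This is positive by (H1). Moreover, $\kappa_u/c_u$ has the same value for both members of a pair. Hence $\lambda=\kappa_u\kappa_v/(c_uc_v)>0$ does not depend on the choice of $u$ and $v$.

Since $u$ and $v$ are not adjacent, grouping the terms of (S.1) by their intersection with $A$ gives

$$q(A+u+v)=\sum_{R\subset A}\rho^{A\setminus R}\kappa^R\,\mathbb E_\nu\Big[\chi_R\big(\rho_u+\kappa_u\tau_uw^{e(u,R)}\big)\big(\rho_v+\kappa_v\tau_vw^{e(v,R)}\big)\Big].$$

Dropping one or both of the last two factors gives $q(A+u)$, $q(A+v)$ and $q(A)$. Each monomial here is a multiple of some $\chi_{R'}$ with $R'\subset B$, so it is integrable. Using $q(u)=\rho_u+\kappa_u\mathbb E_\nu\tau_u$, we obtain

$$\Gamma_{uv}(A)=\lambda\sum_{R\subset A}\rho^{A\setminus R}\kappa^R\,\mathbb E_\nu\Big[\chi_R\big(\tau_jw^{e(u,R)}-\mathbb E_\nu\tau_j\big)\big(\tau_kw^{e(v,R)}-\mathbb E_\nu\tau_k\big)\Big].$$

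Taking the double difference,

$$\Lambda(A)=\lambda\sum_{R\subset A}\rho^{A\setminus R}\kappa^R\,\mathbb E_\nu\Big[\chi_R\,\tau_j\tau_k\big(w^{e(j,R)}-w^{e(j',R)}\big)\big(w^{e(k,R)}-w^{e(k',R)}\big)\Big].$$

For $R=\emptyset$ and $R=\{i\}$, the first difference vanishes. For $R=\{i,m\}$, the second vanishes, because $e(k,R)=e(k',R)=1$. Only $R=\{m\}$ remains, so

$$\Lambda(m)=\lambda\kappa_m\,\mathbb E_\nu\big[\tau_m\tau_j\tau_k(w-1)^2\big],\qquad \Lambda(im)=\rho_i\,\Lambda(m).\tag{S.4}$$

The first quantity is positive exactly under (H2). The second identity gives (S.3), since $p_i=1/(1+\rho_i)$.

The derivation of (S.4) used only that the $c_u$ are non-zero. A competing parameter has the same $c_u$ and the same $\Lambda$, so it also satisfies (S.4). Hence $\tilde\rho_i=\rho_i$. ∎

Once detection is known, the site effect can be removed by comparing configurations with equal sufficient statistics. This idea is due to Rasch (1960) and Andersen (1970).

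**Corollary 1 (Identifiability up to the shift).** *Assume (H1) and (H2), and let $S$ be a balanced set of calibrated species. If $(\tilde p,\tilde\theta,\tilde\mu)$ gives $Y$ the same law, then $\tilde p=p$ and $\tilde\theta=\theta+\delta+\gamma d$ on $S$, for some $\delta,\gamma$.*

*Proof.* Proposition 3 gives $\tilde p=p$ on $S$. Now take $B=U$. Inverting (S.1) gives

$$\kappa^Rg(R)=\sum_{T\subset R}(-\rho)^{R\setminus T}q(T).$$

For $R\subset S$, the right side is the same for both parameters. Therefore

$$e^{-\theta(R)}g(R)=e^{-\tilde\theta(R)}\tilde g(R).\tag{S.5}$$

So $(\tilde\theta-\theta)(R)=\log(\tilde g(R)/g(R))$ depends only on $t(R)$. Since $S$ is balanced, the claim follows. ∎

**Definition 2 (Replicated graph).** The graph $G$ is *$M$-replicated* if it has an induced subgraph that is the disjoint union of:

- $2M$ isolated vertices of one degree;
- $2M$ isolated vertices of another degree;
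- $2M$ disjoint edges, all with the same pair of end degrees.

All degrees are taken in $G$.

**Proposition 4 (Identifying the law of the site effects).** *Suppose that the assumptions of Corollary 1 hold with $S=U$, that $G$ is $M$-replicated, and that $\mu$ is supported on at most $M$ points. Then $\tilde\mu$ is the image of $\mu$ under the shift (2).*

*Proof.* Undo the shift, so that $\tilde\theta=\theta$. Then $\tilde g=g$ by (S.5). In the subgraph of Definition 2, take isolated vertices $u,v$ of different degrees and an edge $jk$. Set

$$\zeta=(\tau_u,\ \tau_v,\ \tau_j\tau_kw).$$

The coordinatewise logarithm of $\zeta$ is an invertible linear function of $\eta$. Every monomial in $\zeta$ of degree at most $2M$ equals some $\chi_R$. So $\nu$ and $\tilde\nu$ give the same integral to every polynomial in $\zeta$ of degree at most $2M$.

We finish with a classical moment argument (see Lindsay, 1989). Let $z_1,\dots,z_n$, with $n\le M$, be the values of $\zeta$ under $\nu$. The non-negative polynomial $\prod_r\|\zeta-z_r\|^2$ has integral zero, so $\zeta$ takes only these values under $\tilde\nu$. Omitting one factor at a time shows that the weights agree. Thus $\tilde\nu=\nu$. Finally, $\mu$ is obtained from $\nu$ by dividing by $\mathbb P(X=1\text{ on }U\mid\eta)$ and normalising. That function is the same for both parameters. ∎

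**Remark 1.** Consider $L$ independent sites sharing a value of $W$, and replace the probabilities in (S.3) by frequencies. All denominators have non-zero limits. By the central limit theorem and the delta method, the resulting estimator of $p_i$ has error $O_{\mathbb P}(L^{-1/2})$.

## S.4 Metanetworks on which the conditions hold

### S.4.1 Connected metanetworks

**Proposition 5.** *Let $G$ be connected with maximum degree $\Delta\geq2$.*

*(i) Some balanced set of calibrated species omits at most $10\Delta^6$ species.*

*(ii) If every degree of $G$ occurs at least $9\Delta^4$ times, this set can be taken to be $U$.*

*(iii) If $G$ is not regular and each of its degrees occurs at least $8M\Delta^3$ times, then $G$ is $M$-replicated.*

*Proof.* *Calibration.* We show that $i$ is calibrated whenever it has a neighbour $k'$ whose degree occurs at least $9\Delta^4$ times.

Let $F$ consist of $\mathcal N[\{i,k'\}]$ and of all species whose degree occurs at most $4(\Delta+1)$ times. Then $|F|\le2\Delta+4\Delta(\Delta+1)\le7\Delta^2$. A ball of radius two has at most $1+\Delta^2\le5\Delta^2/4$ vertices. So fewer than $9\Delta^4$ species lie within distance two of $F$, and we can choose $k$ with $d_k=d_{k'}$ at distance at least three from $F$.

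A shortest path from $k$ to $i$ begins with an induced path $k-m-j$. None of $k,m,j$ lies in $F$. Hence none of them is equal or adjacent to $i$ or $k'$, and $d_j$ occurs more than $4(\Delta+1)$ times. Choose $j'$ of degree $d_j$ outside $\mathcal N[\{i,m,k,k'\}]$. Both $d_j$ and $d_k$ occur more than $2(\Delta+1)$ times, so both pairs have witnesses. This is the configuration of Definition 1.

*Counting.* Fewer than $9\Delta^5$ species have a degree occurring fewer than $9\Delta^4$ times. Every uncalibrated species is adjacent to one of them, so there are at most $9\Delta^6$ uncalibrated species. Let $S$ consist of the calibrated species whose degree is shared by at least $\Delta(\Delta+1)$ calibrated species. This discards at most $\Delta^2(\Delta+1)\le\Delta^6$ further species. Under the assumption of (ii), $S=U$.

*Balance.* Suppose that $v(R)$ depends only on $t(R)$ for $R\subset S$. Singletons give $v_i=\phi(d_i)$ for some function $\phi$.

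Any list of at most $\Delta$ degrees occurring in $S$, with repetitions allowed, is realised by an independent subset of $S$. Indeed, in a greedy construction each chosen species excludes at most $\Delta+1$ candidates.

Take degrees $x<y<z$ occurring in $S$. Let $R\subset S$ be independent, with $z-y$ species of degree $x$ and $y-x$ of degree $z$. Let $R'\subset S$ be independent, with $z-x$ species of degree $y$. Then $t(R)=t(R')$, so

$$(z-y)\phi(x)+(y-x)\phi(z)=(z-x)\phi(y).$$

Thus $\phi$ is affine, which proves (i) and (ii).

*Replication.* The species of one fixed degree meet at least $4M\Delta^3$ edges. At least $4M\Delta^2$ of these have the same pair of end degrees. Choosing an edge $uv$ excludes the edges meeting $\mathcal N[\{u,v\}]$, of which there are at most $2\Delta^2$. So we can choose $2M$ edges forming an induced matching. We then add the isolated vertices one by one. At each step fewer than $8M(\Delta+1)\le8M\Delta^3$ species are excluded, so a species of the required degree remains. ∎

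### S.4.2 Random metanetworks

**Proposition 6.** *Fix $\pi\in(0,1)$ and $M$. Let $G$ have $N$ vertices and independent edges of probability $\pi$. With probability tending to one, every species is calibrated, $U$ is balanced and $G$ is $M$-replicated.*

*Proof.* Let $s=\lceil2\sqrt{\log N}\rceil$, and let $I$ be the set of integers within $\sqrt N$ of $\pi N$. We first show that the following holds with probability tending to one.

**(E)** For all $F_1\subset F\subset U$ with $|F|\le s$, and all $d\in I$, some species outside $F$ has degree $d$ and has exactly $F_1$ as its neighbours in $F$.

Fix $F,F_1,d$ and a set $A$ of $\lceil N^{3/4}\rceil$ species outside $F$. Hoeffding's inequality bounds by $2e^{-2x^2/n}$ the probability that a binomial variable with $n$ trials deviates from its mean by more than $x$. So, except with probability at most $2|A|e^{-2N/|A|}$, every $u\in A$ has a number of neighbours in $A$ within $\sqrt N$ of $\pi(|A|-1)$.

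Condition on such edges inside $A$. The events that the various $u\in A$ meet the requirement of (E) depend on disjoint sets of edges, so they are independent. Each prescribes the edges from $u$ to $F$. It also requires a $\mathrm{Bin}(N-|A|-|F|,\pi)$ variable to equal a given integer within $3\sqrt N$ of its mean. By the de Moivre–Laplace local limit theorem, the latter has probability at least $c/\sqrt N$ for large $N$, where $c>0$ depends only on $\pi$. Each event therefore has probability at least

$$c\,\min(\pi,1-\pi)^s/\sqrt N=N^{-1/2-o(1)}.$$

The total failure probability for $(F,F_1,d)$ is at most $\exp(-N^{1/4-o(1)})$. There are $\exp(O(\log^{3/2}N))$ such triples, so a union bound proves (E). Hoeffding's inequality also shows that, with probability tending to one, all degrees lie within $\sqrt{N\log N}+1$ of $\pi N$.

Assume both properties, with $N$ large. The configurations of Definitions 1 and 2 can be built one species at a time using (E). For Definition 1 we start from any $i$ and give all other species the degree $\lceil\pi N\rceil$.

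For balance, suppose that $v(R)$ depends only on $t(R)$, so that $v_i=\phi(d_i)$. Comparing non-adjacent pairs with degrees $(d-1,d+1)$ and $(d,d)$ shows that $\phi$ is affine on $I$. Subtract this affine function, so that $\phi=0$ on $I$.

For any $i$, property (E) gives an independent set $R$ made of $i$ and $s-1$ species of degree $\lceil\pi N\rceil$. Its mean degree is within $\sqrt N/2+1$ of $\pi N$, so $d(R)$ is a sum of $s$ elements of $I$. By (E), some independent set $R'$ has these degrees. Then $t(R)=t(R')$, and $v_i=v(R)=v(R')=0$. ∎

*Proof of the Theorem.* Propositions 5 and 6 supply the set $S$, and Corollary 1 gives the conclusion in cases (a)–(c). They also show that $G$ is $M$-replicated under the stated conditions, so Proposition 4 gives the last statement. ∎

### S.4.3 Exceptional species

**Proposition 7.** *Suppose that $t(R)$ determines $R\cap\mathcal N[i]$, and that the support of $\mu$ has non-empty interior. Then $p_i$ is not identified. This happens on arbitrarily large connected graphs of maximum degree three.*

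*Proof.* Take $B=U$ and a closed ball $K$ inside the support of $\mu$. The distinct functions $\chi_R$ are exponentials of distinct linear forms. They are linearly independent on every open set, so their Gram matrix in $L^2(K,\nu)$ is invertible.

If $i\in R$, then $t(R\setminus\{i\})=t(R)-(1,d_i,e(i,R))$. Hence $\mathbf 1\{i\in R\}\,g(R\setminus\{i\})$ depends only on $t(R)$. So some linear combination $H$ of the $\chi_R$ satisfies

$$\int_KH\chi_R\,d\nu=-\mathbf 1\{i\in R\}\,g(R\setminus\{i\})\qquad\text{for all }R\subset U.$$

The function $H$ is bounded on $K$, and the case $R=\emptyset$ gives $\int_KH\,d\nu=0$. Thus $\tilde\nu=(1+\varepsilon H\mathbf 1_K)\nu$ is a probability measure for small $\varepsilon>0$.

Put $\tilde\rho_i=\rho_i+\varepsilon\kappa_i$, and keep $\kappa$ and the other coordinates of $\rho$. This defines $(\tilde p,\tilde\theta)$ with $\tilde p_i\neq p_i$. Take $\tilde\mu$ proportional to the finite measure $\sum_Re^{-\tilde\theta(R)}\chi_R\,\tilde\nu$. Then $\tilde\nu$ is the law of $\eta$ given $X=1$ on $U$ under the new parameter. For $R\not\ni i$,

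$$\tilde\rho_i\,\tilde g(R)+\kappa_i\,\tilde g(R+i)=\rho_i\,g(R)+\kappa_i\,g(R+i).$$

Pairing $R$ with $R+i$ in (S.1) gives $\tilde q(T)=q(T)$ when $i\in T$. When $i\notin T$, no term has changed.

For the example, take a connected cubic graph, subdivide one edge by a vertex $z$, and attach a path $z-m-i$. Then

$$3|R|-d(R)=2\cdot\mathbf 1\{i\in R\}+\mathbf 1\{m\in R\},$$

which determines $R\cap\mathcal N[i]$. ∎

**Remark 2.** Assumption (H2) cannot be dropped on any graph. If $\beta^+=\beta^-=0$ almost surely, then $q(T)=\mathbb E_\nu\prod_{i\in T}(\rho_i+\kappa_ie^{-a})$. When all $p_i<1$, we may replace $e^{-a}$ by $e^{-a}+\varepsilon$ and every $\rho_i$ by $\rho_i-\varepsilon\kappa_i$. This is the indeterminacy of Maris and Bechger (2009).

## S.5 Covariates and compatibility constraints

We now join the sites together. Suppose that each site is identified up to (2), by Proposition 2 or by Corollary 1 with $S=U$. The shifts $(\delta_l,\gamma_l)$ at the different sites must then satisfy

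$$(\tilde\xi_i-\xi_i)^\top\varphi(W_l)=\delta_l+\gamma_l\,d_i^{U_l}\qquad\text{for all }l\text{ and all }i\in U_l.\tag{S.6}$$

Conversely, applying the shifts of any solution preserves the law of the data. With random effects, "all $l$" means almost every value of $W$.

**Definition 3 (Zone).** A set $U$ is a *zone* if the vectors $\varphi(W_l)$ of the sites with $U_l=U$ span $\mathbb R^{2D+1}$. With random effects, this must remain true after discarding any null set of sites.

**Proposition 8 (The equivalence class with covariates).** *Consider a solution of (S.6).*

*(i) If $U$ is a zone and $d^U$ is not constant, there are $\boldsymbol\delta,\boldsymbol\gamma\in\mathbb R^{2D+1}$ such that, for $i\in U$ and $U_l=U$,*

$$\tilde\xi_i=\xi_i+\boldsymbol\delta+d_i^U\boldsymbol\gamma,\qquad\delta_l=\boldsymbol\delta^\top\varphi(W_l),\qquad\gamma_l=\boldsymbol\gamma^\top\varphi(W_l).$$

*If moreover all species are compatible everywhere, the solutions form a space of dimension $4D+2$.*

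*(ii) Let $U_1,U_2$ be zones such that $1,d^{U_1},d^{U_2}$ are linearly independent on $U_1\cap U_2$. Then $\tilde\xi_i-\xi_i$ is constant on $U_1\cup U_2$. Moreover, $\gamma_l=0$ at every site where two compatible species from $U_1\cup U_2$ have different degrees.*

*Proof.* Consider the matrix with rows $(\tilde\xi_i-\xi_i)^\top$ for $i\in U$. By (S.6), it maps a spanning family into the plane spanned by $1$ and $d^U$. Its columns therefore lie in that plane, which defines $\boldsymbol\delta$ and $\boldsymbol\gamma$ uniquely. Substituting in (S.6) gives $\delta_l$ and $\gamma_l$. If all species are compatible everywhere, every pair $(\boldsymbol\delta,\boldsymbol\gamma)$ gives a solution. This proves (i).

For (ii), apply (i) to both zones. On their intersection,

$$\boldsymbol\delta_1+d_i^{U_1}\boldsymbol\gamma_1=\boldsymbol\delta_2+d_i^{U_2}\boldsymbol\gamma_2.$$

Linear independence gives $\boldsymbol\gamma_1=\boldsymbol\gamma_2=0$ and $\boldsymbol\delta_1=\boldsymbol\delta_2$. The left side of (S.6) is then the same for all species of $U_1\cup U_2$. Comparing two of different degrees gives $\gamma_l=0$. ∎

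**Remark 3.** With fixed effects, $\gamma_l=0$ means that $\beta_l^+$ and $\beta_l^-$ are identified separately. One range limit can achieve this. Let the zones be $U_1$ and $U_2=U_1\setminus\{i\}$, where $i$ is calibrated in $U_1$ and $d^{U_1}$ is not constant on $U_2$. The species $k,k'$ of Definition 1 have equal degrees in $U_1$ and different degrees in $U_2$, so the three vectors in (ii) are independent.

Propositions 2(i) and 8 also hold for positive edge weights $A_{ij}$. Degrees and edge counts become weighted sums, and (S.2) becomes $b_{ij}=s_is_j(w^{A_{ij}}-1)$.
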